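\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor,empheq,mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\aff}{\operatorname{aff}}
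\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Bregman Isometries: Homogeneous Kernels and Actions of Kazhdan Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang introduced Bregman isometries as the building blocks of Bregman circumcenter methods and asked for more examples. We study them for strongly convex kernels with Lipschitz gradient on a real Hilbert space. Although such Bregman distances are comparable to the squared norm, their isometries can behave very differently from Euclidean ones.

We prove that the space is infinite-dimensional if and only if it carries a nonquadratic kernel of this type for which every point can be sent to every other by a Bregman isometry, not necessarily surjective. In nonseparable spaces the isometries can be chosen bijective. We then characterize the affine group actions that preserve such a Bregman distance, and deduce that the Kazhdan groups $\mathrm{Sp}(n,1)$ and their lattices act properly by Bregman isometries. Finally, for groups of linear operators of norm at most $K$, we show that the best worst-case condition number of the kernel is exactly $K^{6}$.
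\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 52A41, 46B04, 22D55; Secondary 47H10, 90C25.

\noindent{\bfseries Keywords:} Bregman distance, Bregman isometry, homogeneous kernel, rotation problem, property (T), uniformly bounded representation, Bregman circumcenter method.
}

\section{Introduction}
In all that follows,
\begin{empheq}[box=\mybluebox]{equation*}
\HH \text{ denotes a real Hilbert space, } \innp{\cdot,\cdot} \text{ its scalar product, and } q:=\tfrac12\norm{\cdot}^{2}.
\end{empheq}

Circumcenter methods look for a common fixed point of finitely many isometries (see, e.g., \cite{BOW}). Building on \cite{OW}, Ouyang \cite{O} extended them to operators that preserve a Bregman distance $\D_f$. The non-Euclidean examples in \cite{O} are coordinate flips for the Fermi--Dirac entropy and scalings for the Burg entropy, and the search for further families was left open.

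Our aim is to find out how rich the isometries of a Bregman distance can be. We consider \emph{well-conditioned} kernels $f$, namely, strongly convex functions with Lipschitz gradient, and we address two questions.

The first is suggested by the Burg entropy, whose isometries act transitively on the open orthant. Can a well-conditioned kernel have this property on the whole space without being quadratic? In finite dimensions the question belongs to the theory of Vinberg \cite{V} and Shima \cite{S}. In Hilbert space it is a Bregman counterpart of the isometric part of Mazur's rotation problem, which asks whether a transitive equivalent norm must be Euclidean (see \cite{CFR}).

The second question is which groups of operators consist of Bregman isometries. A bounded amenable group of linear operators preserves a quadratic kernel \cite{D}, but a general bounded group need not (see \cite{Pbook}). Invariant norms with moduli of convexity and smoothness of power type $2$ are discussed in \cite{FR} and \cite[Section~3]{CFR}, and a related problem on derivations was recently solved in \cite{Ha}. These works concern linear actions. For affine actions, Nishikawa \cite{N} proved that $\mathrm{Sp}(n,1)$ acts properly by uniformly Lipschitz affine maps, although for $n\ge2$ Kazhdan's property (T) forces each of its continuous Euclidean isometric actions to have a fixed point.

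Our main results are the following.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{t:flex} and Corollary~\ref{c:dim} show that a nonquadratic well-conditioned kernel with transitive Bregman isometries exists exactly when $\dim\HH=\infty$. As in \cite{O}, isometries are not required to be surjective. For bijective ones we obtain a single orbit when $\HH$ is nonseparable and two dense orbits when $\HH$ is separable. Theorem~\ref{t:rigid} shows that a Lipschitz form of transitivity forces the kernel to be quadratic.
\item[\textbf{R2:}] Theorem~\ref{t:crit} characterizes the affine actions that preserve the Bregman distance of a well-conditioned kernel. Theorem~\ref{t:kazhdan} shows that Nishikawa's action is one of them, so the fixed point theorem for Kazhdan groups fails for these distances.
\item[\textbf{R3:}] Theorem~\ref{t:sharp} shows that a group of linear operators bounded by $K$ preserves a kernel of condition number $K^{6}$, and that this value is optimal for every $K>1$.
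\end{itemize}

Section~\ref{s:prelim} contains the definitions and basic facts. Section~\ref{s:homog} is devoted to homogeneous kernels. In Section~\ref{s:groups} we treat groups of Bregman isometries and return to the circumcenter method.

A few words on notation. The adjoint of a bounded linear operator $A$ is $A^{*}$, and $A^{-*}:=(A^{-1})^{*}$. The linear part of an affine map $T$ is $A_T$. A function is \emph{quadratic} if it is a polynomial of degree at most two. Otherwise we follow \cite{BC}.

\section{Bregman distances and isometries}\label{s:prelim}

\begin{definition}
Let $f:\HH\to\RR$ be Fr\'echet differentiable, and set $\D_f(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y}$. Given $0<\mu\le L$, we say that $f$ is \emph{$(\mu,L)$-conditioned} if
\[
(\forall x,y\in\HH)\quad \mu q(x-y)\le \D_f(x,y)\le Lq(x-y).
\]
Such an $f$ is a \emph{well-conditioned kernel}, and the least possible ratio $L/\mu$ is its \emph{condition number}.
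\end{definition}

\begin{fact}\label{f:cond} {\rm(See \cite[Theorem~18.15 and Chapter~22]{BC}.)}
A continuous function $f:\HH\to\RR$ is $(\mu,L)$-conditioned if and only if $f-\mu q$ and $Lq-f$ are convex. In this case $\nabla f$ is $L$-Lipschitz, strongly monotone and bijective. In particular, $f$ is Legendre.
\end{fact}

\begin{definition}
Let $f$ be a well-conditioned kernel. Following \cite[Definition~4.7]{O}, we call $T:\HH\to\HH$ a \emph{Bregman isometry} of $f$ if $(\forall x,y\in\HH)$ $\D_f(Tx,Ty)=\D_f(x,y)$. We call $f$ \emph{homogeneous} if for all $x,y\in\HH$ some Bregman isometry of $f$ sends $x$ to $y$.
\end{definition}

\begin{lemma}\label{l:affine}
Suppose that $f$ is $(\mu,L)$-conditioned and that $T$ is a Bregman isometry of $f$.
\begin{enumerate}
\item $(\forall x,y\in\HH)$ $\sqrt{\mu/L}\,\norm{x-y}\le\norm{Tx-Ty}\le\sqrt{L/\mu}\,\norm{x-y}$. If $\dim\HH<\infty$, then $T$ is bijective.
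\item If $T$ is bijective, then $T$ is affine and
\begin{equation}\label{e:grad}
(\forall x,h\in\HH)\quad A_T^{*}\big(\nabla f(Tx+A_Th)-\nabla f(Tx)\big)=\nabla f(x+h)-\nabla f(x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The inequalities are immediate. They show that the range of $T$ is closed. In finite dimensions it is also open, by invariance of domain.

(ii): Since $\innp{\nabla f(y)-\nabla f(z),x-z}=\D_f(x,z)+\D_f(z,y)-\D_f(x,y)$, we have
\[
\innp{\nabla f(Ty)-\nabla f(T0),Tx-T0}=\innp{\nabla f(y)-\nabla f(0),x}.
\]
As $y$ varies, $\nabla f(Ty)-\nabla f(T0)$ runs through $\HH$. Hence $x\mapsto Tx-T0$ is linear. To obtain \eqref{e:grad}, differentiate $\D_f(Tx+A_Th,Tx)=\D_f(x+h,x)$ with respect to $h$.
\end{proof}

\section{Homogeneous kernels}\label{s:homog}

\subsection*{Rigidity}
The hypothesis below is a Lipschitz version of the micro-transitivity considered for norms in \cite{micro}. The idea of the proof is that, in a direction which nearly maximizes the third derivative, the kernel has to imitate the Burg entropy. This direction takes the place of the idempotents in Vinberg's theory \cite{V}.

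\begin{theorem}\label{t:rigid}
Suppose that $f$ is well-conditioned and that there is $C>0$ with the following property: for all $x,y\in\HH$, some bijective Bregman isometry $T$ of $f$ satisfies
\begin{equation}\label{e:lip}
Tx=y\quad\text{and}\quad\norm{A_T-\Id}\le C\norm{x-y}.
\end{equation}
Then $f$ is quadratic.
\end{theorem}

\begin{proof}
Let $f$ be $(\mu,L)$-conditioned and set $F:=\nabla f$.

\emph{Step 1: $F$ has a Lipschitz derivative.} By \eqref{e:grad} and \eqref{e:lip},
\begin{equation}\label{e:second}
\norm{F(y+h)-F(y)-F(x+h)+F(x)}\le C_1\norm{x-y}\norm{h},\quad\text{where } C_1:=LC\big(1+\sqrt{L/\mu}\big).
\end{equation}
Put $d_n(h):=2^{n}(F(x+2^{-n}h)-F(x))$. Then \eqref{e:second} gives $\norm{d_{n+1}(h)-d_n(h)}\le 2^{-n-2}C_1\norm{h}^2$. So $d_n$ converges pointwise to a map $F'(x)$ with $\norm{F(x+h)-F(x)-F'(x)h}\le C_1q(h)$. This map is Lipschitz and, by \eqref{e:second}, additive. Thus it is the Fr\'echet derivative of $F$ at $x$, and \eqref{e:second} also yields $\norm{F'(x)-F'(y)}\le C_1\norm{x-y}$.

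\emph{Step 2: infinitesimal isometries.} Fix $x,v\in\HH$. For $t>0$ let $A_t$ be the linear part of an isometry given by \eqref{e:lip} with $y=x+tv$. Expanding \eqref{e:grad}, we get for each $h$
\[
F'(x+h)\big(tv+(A_t-\Id)h\big)+(A_t-\Id)^{*}\big(F(x+h)-F(x)\big)=tF'(x)v+O(t^2).
\]
Let $B=B_{x,v}$ be a weak operator cluster point of $(A_t-\Id)/t$ as $t\downarrow0$. Then $\norm{B}\le C\norm{v}$ and
\begin{equation}\label{e:killing}
(\forall h\in\HH)\quad F'(x+h)(v+Bh)+B^{*}\big(F(x+h)-F(x)\big)=F'(x)v.
\end{equation}
In particular,
\[
\big(F'(x+h)-F'(x)\big)v=-\big(F'(x)B+B^{*}F'(x)\big)h+O(\norm{v}\norm{h}^2).
\]
The main term is linear in $h$. Being a limit of difference quotients, it is also linear in $v$. Hence $f$ is three times Fr\'echet differentiable.

\emph{Step 3: two identities along a line.} Fix $e\in\HH$, and set $a(t):=F'(te)e$ and $b(t):=a'(t)$. By Step~1, $b$ is bounded. Let $B=B_{te,v}$. Take $x=te$ and $h=se$ in \eqref{e:killing}, form the scalar product with $e$, and differentiate in $s$. This gives
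\[
\innp{b(t+s),v}=-2\innp{a(t+s),Be}-s\innp{b(t+s),Be}.
\]
Subtracting the case $s=0$ shows first that $b$ is Lipschitz, and then that
$\innp{b(t+s)-b(t),v}=-3s\innp{b(t),Be}+O(s^2\norm{v})$. Therefore $b$ is differentiable and
\begin{equation}\label{e:two}
\innp{b(t),v}=-2\innp{a(t),Be},\qquad \innp{b'(t),v}=-3\innp{b(t),Be}.
\end{equation}

\emph{Step 4: blow-up.} Assume that $f$ is not quadratic. After a translation, the symmetric trilinear form $f'''(0)$ is nonzero. Let
\[
\lambda:=\sup\{f'''(0)[e,e,e] : \innp{F'(0)e,e}=1\}>0,
\]
and let $e$ run through a maximizing sequence. Note that $\norm{e}\le\mu^{-1/2}$. By a theorem of Banach \cite{B}, the norm of a symmetric multilinear form on a Hilbert space equals its supremum on the diagonal. Thus, in the norm $\norm{\cdot}_*$ dual to $\innp{F'(0)\cdot,\cdot}^{1/2}$, we have $\norm{b(0)}_*\le\lambda$ and
\[
\norm{b(0)-\lambda a(0)}_*^2\le 2\lambda^2-2\lambda f'''(0)[e,e,e]\to0.
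\]
Fix $\tau\in\left]0,2/\lambda\right[$. On $[0,\tau]$ put $\rho(t):=\lambda/(1-\lambda t/2)$ and $r:=b-\rho a$. Because $\rho'=\rho^2/2$, \eqref{e:two} implies that
\[
\innp{r',v}=\innp{b'-\tfrac32\rho b,v}+\tfrac12\rho\innp{r,v}=-3\innp{r,Be}+\tfrac12\rho\innp{r,v}.
\]
Hence $\norm{r'}\le(3C\mu^{-1/2}+\rho/2)\norm{r}$. By Gronwall's inequality, $r\to0$ uniformly on $[0,\tau]$ along the maximizing sequence. Since $\big((1-\lambda t/2)^2a\big)'=(1-\lambda t/2)^2r$, we conclude that
\[
(1-\lambda\tau/2)^2\innp{a(\tau),e}\to1 .
\]
But $\innp{a(\tau),e}\le L/\mu$, which gives a contradiction when $\tau$ is close to $2/\lambda$.
\end{proof}

\subsection*{Nonquadratic homogeneous kernels}
We now show that the estimate in \eqref{e:lip} cannot be dropped, even when the condition number is close to $1$. Items (ii) and (iii) are modelled on the classical description of the orbits on the unit sphere of $L_p$ (see \cite[Section~1.5]{CFR}).

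\begin{theorem}\label{t:flex}
Suppose that $\dim\HH=\infty$ and that $\kappa>1$.
\begin{enumerate}
\item $\HH$ carries a nonquadratic homogeneous $(1,\kappa)$-conditioned kernel.
\item If $\HH$ is nonseparable, then it carries a nonquadratic $(1,\kappa)$-conditioned kernel whose bijective Bregman isometries act transitively.
\item If $\HH$ is separable, then it carries a nonquadratic $(1,\kappa)$-conditioned kernel whose bijective Bregman isometries have exactly two orbits, both dense.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)\&(iii): Identify $\HH$ with $L_2(I\times[0,1],m)$, where $I$ has cardinality $\dim\HH$ and $m$ is the product of counting measure and Lebesgue measure. Let $c:I\to\{-1,0,1\}$ take each value on a set of the same cardinality as $I$, and regard $c$ as a function on $I\times[0,1]$. Put $\varphi(t):=t^2/2$ for $t\le0$ and $\varphi(t):=\kappa t^2/2$ for $t\ge0$. Define
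\[
f(x):=\int\D_\varphi(c+x,c)\,dm,\quad\text{so that}\quad \D_f(x,y)=\int\D_\varphi(c+x,c+y)\,dm.
\]
This kernel is $(1,\kappa)$-conditioned. Let $O$ be the set of all $x\in\HH$ for which $\{c+x=0\}$ is a null set. With $u:=c+x$, dominated convergence gives
\begin{equation}\label{e:blow}
\lim_{t\downarrow0}\frac{\D_f(x+th,x)}{t^2}=\frac{\kappa}{2}\int_{u>0}h^2\,dm+\frac12\int_{u<0}h^2\,dm+\int_{u=0}\varphi(h)\,dm.
\end{equation}
This is an even function of $h$ if and only if $x\in O$. As $0\notin O$, the kernel is not quadratic.

Suppose that $x$ and $y$ lie both in $O$ or both outside $O$, and set $u:=c+x$ and $v:=c+y$. Choose a countable $I_0\subseteq I$ such that $x$ and $y$ are supported in $\Omega:=I_0\times[0,1]$ and $c$ takes each value infinitely often on $I_0$. If $x,y\notin O$, arrange also that $\{u=0\}$ and $\{v=0\}$ meet $\Omega$ in sets of positive measure. On $\Omega$ define $w_u:=|u|$ where $u\neq0$. On $\{u=0\}$ let $w_u$ be a positive function, chosen with $\int_{u=0}w_u^2\,dm=\infty$ if this set is not null. Define $w_v$ in the same way.

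Every non-null level set of $\sgn u$ is a nonatomic, infinite, $\sigma$-finite standard measure space for $w_u^2m$, and likewise for $v$. All such spaces are isomorphic. So there is an isomorphism $\theta:(\Omega,w_v^2m)\to(\Omega,w_u^2m)$ with $(\sgn u)\circ\theta=\sgn v$. Set
\[
Ah:=w_v\cdot\big((h/w_u)\circ\theta\big)\ \text{ on }\Omega,\qquad Ah:=h\ \text{ off }\Omega .
\]
Then $A$ is an orthogonal operator, and $v+Ah=w_v\cdot\big(((u+h)/w_u)\circ\theta\big)$ on $\Omega$. Because $\D_\varphi$ is positively homogeneous of degree $2$, it follows that $\D_f(y+Ah,y+Ah')=\D_f(x+h,x+h')$. Hence $x+h\mapsto y+Ah$ is a bijective Bregman isometry that sends $x$ to $y$.

If $I$ is uncountable, then $O=\varnothing$, which proves (ii). Let $I$ be countable. By \eqref{e:blow} and Lemma~\ref{l:affine}(ii), bijective Bregman isometries preserve $O$. If $e\in\HH$ is positive everywhere, then $x+te\in O$ for all but countably many $t$, so $O$ is dense. Its complement is dense too, since $x$ can be changed to $-c$ on a set of small positive measure. This proves (iii).

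(i): In view of (ii), we may take $\HH=\ell_2(\NN)$ with its standard basis $(e_j)$. Equip
\[
\mathcal{C}:=\Big\{\tfrac{\kappa+1}{2}+g : g\in C_0(\RR),\ \norm{g}_\infty<\tfrac{\kappa-1}{2}\Big\}
\]
with the uniform distance. This open ball is separable, and it is invariant under translations and dilations of the variable. Let $(\psi_j)_{j\in\NN}$ be a dense sequence in $\mathcal{C}$ in which every term occurs infinitely often. Define
\[
f(x):=\sum_{j\in\NN}\varphi_j(x_j),\quad\text{where }\varphi_j''=\psi_j\text{ and }\varphi_j(0)=\varphi_j'(0)=0.
\]
Then $f$ is $(1,\kappa)$-conditioned and not quadratic. Partition $\NN$ into sets $(J_i)_{i\in\NN}$ such that every term of the sequence occurs infinitely often in each $J_i$.

Let $x,y\in\HH$. Since $y_j\to0$ and the members of $\mathcal{C}$ are uniformly continuous, the functions $\psi_j(y_j+\cdot)$ with $j\in J_i$ are dense in $\mathcal{C}$, even after finitely many indices are removed. Fix $i$ and put $g_0:=\psi_i(x_i+\cdot)$. Given $g_{k-1}\in\mathcal{C}$, choose an index $j=j(i,k)\in J_i$ not used before, such that $\chi_k:=\psi_j(y_j+2^{-k/2}\,\cdot)$ is so close to $g_{k-1}$ that $g_k:=2g_{k-1}-\chi_k\in\mathcal{C}$. Then $g_0=\sum_{l=1}^k2^{-l}\chi_l+2^{-k}g_k$, and hence, uniformly in $t\in\RR$,
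\begin{equation}\label{e:mix}
\psi_i(x_i+t)=\sum_{k\ge1}2^{-k}\psi_{j(i,k)}\big(y_{j(i,k)}+2^{-k/2}t\big).
\end{equation}
The formula $Ae_i:=\sum_{k\ge1}2^{-k/2}e_{j(i,k)}$ defines a linear isometry of $\HH$ into itself. Integrating \eqref{e:mix} twice gives
\[
\D_{\varphi_i}(x_i+t,x_i+s)=\sum_{k\ge1}\D_{\varphi_{j(i,k)}}\big(y_{j(i,k)}+2^{-k/2}t,\ y_{j(i,k)}+2^{-k/2}s\big).
\]
Summing over $i$, we see that $x+h\mapsto y+Ah$ is a Bregman isometry that sends $x$ to $y$.
\end{proof}

\begin{corollary}\label{c:dim}
Every homogeneous well-conditioned kernel on $\HH$ is quadratic if and only if $\dim\HH<\infty$.
\end{corollary}

\begin{proof}
``$\Rightarrow$'': Apply Theorem~\ref{t:flex}(i).

``$\Leftarrow$'': By Lemma~\ref{l:affine}, the Bregman isometries form a closed subgroup of the affine group, hence a Lie group, with bounded linear parts. It acts transitively, so $T\mapsto T0$ is a submersion and has a smooth local section through $\Id$. This gives \eqref{e:lip} for $x=0$ and $y$ near $0$. Boundedness of the linear parts extends it to all $y$, and then, by conjugation, to all $x$. Now use Theorem~\ref{t:rigid}.
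\end{proof}

\section{Groups of Bregman isometries}\label{s:groups}
By Lemma~\ref{l:affine}, groups of Bregman isometries are affine. In the first subsection, $G$ is therefore a group, with neutral element $1$, that acts on $\HH$ by continuous affine maps, and we write
\begin{empheq}[box=\mybluebox]{equation*}
gx=A_gx+b_g\quad\text{and}\quad K:=\sup_{g\in G}\norm{A_g}.
\end{empheq}

\subsection*{A criterion for affine actions}

\begin{definition}
A \emph{dual cocycle} is a family $(p_g,\gamma_g)_{g\in G}$ in $\HH\times\RR$ such that
\begin{equation}\label{e:cocycle}
(\forall g,g'\in G)\quad p_{gg'}=A_g^{-*}p_{g'}+p_g\quad\text{and}\quad\gamma_{gg'}=\gamma_g+\gamma_{g'}+\innp{p_g,A_gb_{g'}}.
\end{equation}
Given a dual cocycle and $w:\HH\to\RR$, define the function $g\cdot w$ by
\[
(g\cdot w)(gx):=w(x)+\innp{p_g,A_gx}+\gamma_g.
\]
\end{definition}

By \eqref{e:cocycle}, this is an order-preserving action of $G$ on functions. If a kernel $f$ is fixed by it, then every $f\circ g-f$ is affine, so $G$ acts by Bregman isometries of $f$.

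The envelope in the next proof is of the kind used in Pisier's martingale renorming \cite{P}. Related ideas give convexity and smoothness simultaneously in insertion theorems \cite{Kr} and in the recent renorming theorem of \cite{FHBL}. What we need is that the envelope commutes with the above action.

\begin{lemma}\label{l:hull}
Suppose that $K<\infty$, that a dual cocycle is given, and that $\alpha,\beta>0$ satisfy $g\cdot(\alpha q)\le\beta q$ for all $g\in G$. Then some $(\alpha K^{-2},\beta K^{2})$-conditioned kernel is fixed by $G$.
\end{lemma}

\begin{proof}
Set $c(h):=\beta\sup_{g}q(A_gh)$. Then $c\circ A_g=c$ and $\beta q\le c\le\beta K^2q$. Define
\[
f_0:=\sup_{g\in G}g\cdot(\alpha q),\qquad f_{n+1}(x):=\sup_{h\in\HH}\Big(\tfrac12f_n(x+h)+\tfrac12f_n(x-h)-c(h)\Big).
\]
We claim that $f_n\le\beta q$, that $f_n-\alpha K^{-2}q$ is convex, and that $f_n$ is fixed by $G$. All three hold for $n=0$, the second because $\norm{A_g^{-1}h}\ge\norm{h}/K$. The first passes to $n+1$ by the parallelogram law and $c\ge\beta q$. The second does because strong convexity with a given constant is preserved by translations, averages and suprema. The third does because $c\circ A_g=c$ and the recursion commutes with the addition of affine functions.

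Taking $h=0$ shows that $(f_n)$ increases. Its limit $f$ has the same three properties, and in particular it is continuous. Moreover,
\[
\tfrac12f(x+h)+\tfrac12f(x-h)-f(x)\le c(h)\le\beta K^2q(h).
\]
So $\beta K^2q-f$ is midpoint convex, hence convex, and Fact~\ref{f:cond} applies.
\end{proof}

The following result says that it is enough to test a single orbit.

\begin{theorem}\label{t:crit}
The following are equivalent.
\begin{enumerate}
\item $G$ acts by Bregman isometries of some well-conditioned kernel.
\item $K<\infty$, and there are a dual cocycle and $C>0$ such that
\begin{equation}\label{e:energy}
(\forall g\in G)\quad\norm{b_g}^2+\norm{p_g}^2\le C\gamma_g.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Let $f$ be $(\mu,L)$-conditioned. Replacing $f$ by $\D_f(\cdot,0)$, we may assume that $f(0)=0$ and $\nabla f(0)=0$. Lemma~\ref{l:affine} gives $K\le\sqrt{L/\mu}$. Put $\gamma_g:=f(b_g)$ and $p_g:=\nabla f(b_g)$. The identity $\D_f(gx,g0)=\D_f(x,0)$ reads
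\[
f(gx)=f(x)+\innp{p_g,A_gx}+\gamma_g .
\]
Evaluating it and its derivative at $x=b_{g'}$ yields \eqref{e:cocycle}. Finally, $\gamma_g\ge\mu q(b_g)$ and $\norm{p_g}\le L\norm{b_g}$.

(ii)$\Rightarrow$(i): From \eqref{e:cocycle} we get $p_1=0$, $\gamma_1=0$ and
\begin{equation}\label{e:inverse}
b_g=-A_gb_{g^{-1}},\qquad p_g=-A_g^{-*}p_{g^{-1}},\qquad\gamma_g+\gamma_{g^{-1}}=\innp{p_g,b_g}.
\end{equation}
Hence $\norm{b_g}^2+\norm{p_g}^2\le CK^2\gamma_{g^{-1}}$. With $\alpha:=1/(CK^4)$, we obtain
\begin{align*}
(g\cdot(\alpha q))(x)&=\alpha q\big(A_g^{-1}(x-b_g)\big)+\innp{p_g,x}-\gamma_{g^{-1}}\\
&\le\frac{\norm{x}^2+\norm{b_g}^2+\norm{p_g}^2}{CK^2}+\frac{CK^2}{4}\norm{x}^2-\gamma_{g^{-1}}
\le\Big(\frac{2}{CK^2}+\frac{CK^2}{2}\Big)q(x).
\end{align*}
It remains to apply Lemma~\ref{l:hull}.
\end{proof}

\subsection*{Proper actions of Kazhdan groups}
In this subsection, $G:=\mathrm{Sp}(n,1)$ with $n\ge2$. Let $X$ be the quaternionic hyperbolic space of $G$, with base point $o$, Laplacian $\Delta$ and boundary sphere $S$. For $z\in X$, let $\nu_z$ be the probability measure on $S$ that is invariant under the stabilizer of $z$. Thus $g_*\nu_z=\nu_{gz}$.

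\begin{fact}\label{f:poisson} {\rm(See \cite{He}.)}
The stabilizer of $o$ acts transitively on the sphere of radius $r$ about $o$. For a suitable normalization of the metric, the area of this sphere is proportional to $\sinh^{4n-1}(r)\cosh^3(r)$. The Poisson kernel $P(z,\cdot):=d\nu_z/d\nu_o$ is smooth and positive on $X\times S$. It satisfies $\Delta_zP=0$ and $\Delta_z\log P=-c_0$ for a constant $c_0>0$.
\end{fact}

\begin{fact}\label{f:nish} {\rm(Nishikawa \cite{N}, based on \cite{ACD}.)}
Let $\mathcal{L}$ be the nonnegative sub-Laplacian of $S$ and let $d:=4n+2$. Let $\mathcal{E}$ be the Hilbert space completion of $C^\infty(S)/\RR$ under the quotient of the norm $\norm{(\Id+\mathcal{L})^{d/4}\phi}_{L_2(\nu_o)}$. Then the operators $A_g\phi:=\phi\circ g^{-1}$, $g\in G$, are uniformly bounded on $\mathcal{E}$.
\end{fact}

The cocycles $b$ and $p$ below, and their properness, appear in \cite{N}. The new observation is that relative entropy completes them to a dual cocycle satisfying \eqref{e:energy}.

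\begin{theorem}\label{t:kazhdan}
Suppose that $\HH$ is separable and infinite-dimensional. Then $\mathrm{Sp}(n,1)$ acts on $\HH$ by Bregman isometries of a well-conditioned kernel, in such a way that $\norm{g0}\to\infty$ as $g$ leaves every compact set.
\end{theorem}

\begin{proof}
Identify $\HH$ with $\mathcal{E}$ and put $K:=\sup_g\norm{A_g}$. For $z\in X$, define $b(z),p(z)\in\HH$ and $\gamma(z)\in\RR$ by
\[
b(z):=\log P(z,\cdot)+\RR,\qquad\innp{p(z),\phi}:=\int_S\phi\,d(\nu_z-\nu_o),\qquad\gamma(z):=-\int_S\log P(z,\cdot)\,d\nu_o.
\]
These three maps are smooth and vanish at $o$. By Fact~\ref{f:poisson}, $\Delta b=0$, $\Delta p=0$ and $\Delta\gamma=c_0$.

From $g_*\nu_z=\nu_{gz}$ we get $P(gz,\xi)=P(z,g^{-1}\xi)P(go,\xi)$, and therefore
\begin{equation}\label{e:equiv}
b(gz)=A_gb(z)+b(go),\qquad p(gz)=A_g^{-*}p(z)+p(go).
\end{equation}
Writing $\nu_o=\nu_{go}-(\nu_{go}-\nu_o)$, we also find that
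\begin{equation}\label{e:gamma}
\gamma(gz)-\gamma(go)=-\int_S\log P(z,g^{-1}\xi)\,d\nu_o(\xi)=\gamma(z)+\innp{p(go),A_gb(z)}.
\end{equation}
Thus $gx:=A_gx+b(go)$ is an affine action, and $(p(go),\gamma(go))_{g\in G}$ is a dual cocycle.

To check \eqref{e:energy}, set $w:=\norm{b}^2+\norm{p}^2$. Since $b$ and $p$ are harmonic,
\[
\Delta w=2\sum_i\big(\norm{\partial_ib}^2+\norm{\partial_ip}^2\big)
\]
in any orthonormal frame. By \eqref{e:equiv}, $\Delta w\le K^2\Delta w(o)$ everywhere. So, for $C_0:=K^2\Delta w(o)/c_0$, the function $C_0\gamma-w$ is subharmonic. It vanishes at $o$, so its mean over every sphere about $o$ is nonnegative. Now apply \eqref{e:equiv} and \eqref{e:gamma} with $go=o$. They show that on such a sphere $\gamma$ is constant, and any two values of $w$ differ by a factor of at most $K^2$. Hence
\[
(\forall z\in X)\quad w(z)\le C\gamma(z),\quad\text{where } C:=K^2C_0 .
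\]
Theorem~\ref{t:crit} now provides the kernel.

It remains to prove properness. Since $\gamma\ge0$, \eqref{e:inverse} gives $\gamma(go)\le\sqrt{C\gamma(go)}\,\norm{g0}$, that is, $\gamma(go)\le C\norm{g0}^2$. By the divergence theorem, the radial derivative of $\gamma$ at radius $r$ is $c_0$ times the volume of the ball of radius $r$ divided by the area of its boundary. By Fact~\ref{f:poisson}, this ratio is bounded away from $0$ for $r\ge1$. So $\gamma(go)\to\infty$ as $g$ leaves every compact set.
\end{proof}

\begin{corollary}
There is a finitely generated group such that every action of it by Euclidean isometries of a Hilbert space has a fixed point, while some action of it by Bregman isometries of a well-conditioned kernel on $\ell_2$ has only unbounded orbits.
\end{corollary}

\begin{proof}
Take a lattice in $\mathrm{Sp}(2,1)$. It is infinite, discrete and finitely generated, and it has property (T). The Delorme--Guichardet theorem gives the first assertion (see \cite[Chapters~1--3]{BHV}). For the second, restrict the action of Theorem~\ref{t:kazhdan} and use Lemma~\ref{l:affine}(i).
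\end{proof}

\subsection*{Operators with a common fixed point}
We return to the setting of \cite{O}. Given $T_1,\ldots,T_m$, the \emph{forward Bregman circumcenter method} replaces $x$ by a point $v\in\aff\{x,T_1x,\ldots,T_mx\}$ with $\D_f(x,v)=\D_f(T_1x,v)=\cdots=\D_f(T_mx,v)$. The next theorem determines the families of bijections to which it applies with a well-conditioned kernel.

For amenable groups, Dixmier's averaging \cite{D} gives a quadratic kernel of condition number at most $K^4$. Item (ii) shows that in general even nonquadratic kernels cannot achieve this. The geometric weights in its proof are inspired by Pisier's work on the similarity exponent (see \cite{Pbook}).

\begin{theorem}\label{t:sharp}
The following are true.
\begin{enumerate}
\item Suppose that $T_1,\ldots,T_m$ are bijections of $\HH$ with a common fixed point. They are Bregman isometries of a common well-conditioned kernel if and only if they are affine and their linear parts generate a bounded group. If $K$ is a bound for this group, then the kernel can be chosen with condition number at most $K^6$. For this kernel, the forward Bregman circumcenter method converges weakly to a common fixed point from every starting point.
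\item Suppose that $K>1$ and that $\kappa<K^6$. Then there is a finitely generated group of linear operators on $\ell_2$, all of norm at most $K$, such that every well-conditioned kernel for which they are Bregman isometries has condition number greater than $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Necessity follows from Lemma~\ref{l:affine}. For sufficiency, move the fixed point to $0$ and apply Lemma~\ref{l:hull} with the zero dual cocycle, $\alpha=1$ and $\beta=K^2$.

By \cite[Theorem~4.12]{O}, for Bregman isometries of a finite Legendre kernel with $\bigcap_i\Fix T_i$ nonempty, closed and convex, the method is well defined and converges weakly to a common fixed point under three conditions:
\begin{itemize}
\item[(a)] the circumcenter is unique;
\item[(b)] if $x_k\rightharpoonup x$ and $\D_f(x_k,T_ix_k)\to0$, then $x\in\Fix T_i$;
\item[(c)] if the circumcenters $v_k$ associated with points $x_k$ satisfy $\D_f(x_k,v_k)\to0$, then $\D_f(x_k,T_ix_k)\to0$.
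\end{itemize}
If $v$ and $v'$ are two circumcenters, then $\nabla f(v)-\nabla f(v')$ is orthogonal to every $T_ix-x$, hence to $v-v'$. So $v=v'$, which is (a). Conditions (b) and (c) hold because $\D_f$ is comparable to the squared distance and $T_i$ is weakly continuous.

(ii): \emph{Step 1: a tree of Euclidean spaces.} Let $n\ge2$, $\eta:=n^{-1/2}$ and $\Sigma:=\{-\eta,\eta\}^n$, a set of unit vectors in $\RR^n$. Let $W$ be the free product of groups of order two with generators $\sigma\in\Sigma$. Its Cayley graph is a tree, in which we give the edge $\{v,v\sigma\}$ the label $\sigma$. Vertices are \emph{even} or \emph{odd} according to their length. Write $\Pi_\sigma$ for the projector of $\RR^n$ onto $\sigma^\perp$.

Consider the families $x=(x_v)_{v\in W}$ in $\RR^n$ with $\innp{x_v,\sigma}=\innp{x_{v\sigma},\sigma}$ for all $v$ and $\sigma$. Given a root $o\in W$, such a family is freely and uniquely determined by its \emph{$o$-coordinates}. These are $x_o$ and the vectors $\Pi_{\sigma(v)}x_v$ for $v\ne o$, where $\sigma(v)$ labels the edge from $v$ towards $o$. Set
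\[
\norm{x}^2:=|x_o|^2+\sum_{v\ne o}|\Pi_{\sigma(v)}x_v|^2 .
\]
Since $|x_v|^2+|\Pi_\sigma x_{v\sigma}|^2=|x_{v\sigma}|^2+|\Pi_\sigma x_v|^2$, this sum does not depend on the root. The families of finite norm form a separable Hilbert space $\HH_0$. For $\xi\in\RR^n$, let $\iota_v\xi$ be the family whose $v$-coordinates are $\xi$ at $v$ and $0$ elsewhere. Then $\iota_v$ is a linear isometry and
\begin{equation}\label{e:glue}
\iota_v\sigma=\iota_{v\sigma}\sigma .
\end{equation}

Left translations by even elements of $W$ act orthogonally on $\HH_0$. So does the cyclic shift $\tau$ of the coordinates of $\RR^n$: it permutes $\Sigma$, induces an automorphism of $W$, and acts by $(\tau x)_{\tau v}:=\tau x_v$. Let $\Gamma$ be the group generated by these operators, which is finitely generated. From now on $o$ is the neutral element of $W$. Fix an odd vertex $o'$, and put $a:=\iota_oe_1$ and $b:=\iota_{o'}e_1$. Then
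\[
\Gamma a=\{\iota_ve_i: v\text{ even},\ 1\le i\le n\},\qquad\Gamma b=\{\iota_ve_i: v\text{ odd},\ 1\le i\le n\}.
\]
Let $R$ be the orthogonal projector that keeps the $o$-coordinates at even vertices. The $o$-coordinate of the unit vector $\iota_ve_i$ at $v$ has squared norm at least $1-\eta^2$. Hence
\begin{equation}\label{e:almost}
Ra=a\quad\text{and}\quad(\forall g\in\Gamma)\quad\norm{(\Id-R)ga}\le\eta,\quad\norm{Rgb}\le\eta .
\end{equation}

\emph{Step 2: a new norm.} Choose $\lambda\in\left]1,K^2\right[$ with $\lambda^3>\kappa$, and define
\[
Q(x):=\lambda\norm{x}^2+(\lambda^2-\lambda)\norm{Rx}^2+(\lambda^3-\lambda^2)\innp{a,x}^2-(\lambda-1)\innp{b,x}^2\ \ge\norm{x}^2 .
\]
Let $g\in\Gamma$. By \eqref{e:almost},
\[
\innp{a,gx}^2=\innp{g^{-1}a,x}^2\le\norm{Rx}^2+3\eta\norm{x}^2,\qquad
\innp{b,x}^2=\innp{gb,gx}^2\le\norm{x}^2-\norm{Rgx}^2+3\eta\norm{x}^2 .
\]
Dropping the negative term of $Q(gx)$ and inserting these two estimates, we get
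\[
Q(gx)\le\lambda^2\norm{x}^2+(\lambda^3-\lambda^2)\norm{Rx}^2-(\lambda^2-\lambda)\innp{b,x}^2+3\eta\lambda^3\norm{x}^2\le(\lambda+3\eta\lambda^3)Q(x).
\]
Moreover $|\innp{a,b}|\le\eta$, so $Q(a)\to\lambda^3$ and $Q(b)\to1$ as $n\to\infty$. Fix $n$ so large that $\lambda+3\eta\lambda^3\le K^2$ and $Q(a)/Q(b)>\kappa$. On the Hilbert space $(\HH_0,\sqrt{Q})$, every element of $\Gamma$ then has norm at most $K$.

\emph{Step 3: the lower bound.} Suppose that $f$ is $(\mu,L)$-conditioned on $(\HH_0,\sqrt Q)$ and that $\Gamma$ consists of Bregman isometries of $f$. Replacing $f$ by $\D_f(\cdot,0)$, we may assume that $f$ is $\Gamma$-invariant and $f(0)=0$. Let $\sigma$ be uniformly distributed on $\Sigma$, let $v\in W$, and put $s_k:=\sum_{i\le k}\sigma_i\iota_ve_i$. Since $(s_k)$ is a martingale,
\[
\mathbb{E}f(\iota_v\sigma)=\sum_{k=1}^n\mathbb{E}\D_f(s_k,s_{k-1}).
\]
If $v=o$, then each increment $s_k-s_{k-1}$ is mapped to $\pm\eta a$ by an element of $\Gamma$. If $v=o'$, then it is mapped to $\pm\eta b$. As $\Gamma$ preserves $\D_f$, it follows that
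\[
\mathbb{E}f(\iota_o\sigma)\ge\tfrac{\mu}{2}Q(a)\quad\text{and}\quad\mathbb{E}f(\iota_{o'}\sigma)\le\tfrac{L}{2}Q(b).
\]
On the other hand, $\iota_o\sigma=\iota_{o\sigma}\sigma$ by \eqref{e:glue}, and an even translation carries this vector to $\iota_{o'}\sigma$. The two expectations are therefore equal, and $L/\mu\ge Q(a)/Q(b)>\kappa$.
\end{proof}

\begin{remark}
We have not decided whether a nonquadratic well-conditioned kernel on a \emph{separable} Hilbert space can have a transitive group of \emph{bijective} Bregman isometries. By Theorem~\ref{t:rigid}, such a group would have to violate \eqref{e:lip}. Our results also do not settle Mazur's problem for norms.
\end{remark}

\end{document}
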